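\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Dn}{D_n^{(m)}}

\begin{document}
\title[Two-Sided Estimates for Max-Min NN Operators]{A Criterion for Two-Sided $L^p$ Error Estimates of Durrmeyer-Type Max-Min Neural Network Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\c{S}ahin and Aslan proved that Durrmeyer-type max-min neural network operators converge in $L^p$ and gave an upper bound for the error. We determine when the error is equivalent to the modulus of continuity $\omega(f,1/n)_p$, at each single index $n$ and uniformly over all functions with values in a given interval $J\subset[0,1]$. For averaging kernels that satisfy their moment assumptions and one mild positivity condition, this happens if and only if an explicit monotone function, the drift, is bounded and bounded away from zero in the interior of $J$. The criterion does not depend on $p\in[1,\infty]$. For the logistic activation and an even kernel that is positive on $(-1,1)$, the equivalence holds exactly when $J\subset(0,1)$. For the logistic Kantorovich operator it holds exactly when $J$ avoids $0$ and the level $(1+\cosh 1)/(2\cosh 1)$. We also improve both exponents in the known upper bound, for all measurable functions with values in $[0,1]$.
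\end{abstract}
\maketitle

\section{Introduction}

Neural network (NN) operators turn a sigmoidal function $\sigma$ into an explicit approximation process by means of the kernel $\phi_\sigma(x)=\frac12(\sigma(x+1)-\sigma(x-1))$. Their linear form was studied by Costarelli and Spigler \cite{CS}, and their max-product form by Costarelli and Vinti \cite{CV}. Following the pseudo-linear approach of Bede et al.\ \cite{Bede}, Aslan \cite{As} considered the max-min form. Aslan, De Marchi and Erb \cite{ADE} then proved $L^p$-convergence for its Kantorovich variant.

Recently, \c{S}ahin and Aslan \cite{SA} introduced the Durrmeyer-type operators
\begin{equation}\label{op}
\Dn(f;x):=\bigvee_{k=na}^{nb-1}\frac{\int_a^b\chi(nt-k)f(t)\,dt}{\int_a^b\chi(nt-k)\,dt}\wedge\frac{\phi_\sigma(nx-k)}{\bigvee_{d=na}^{nb-1}\phi_\sigma(nx-d)}\qquad(x\in[a,b]).
\end{equation}
Here $a<b$ are integers, $f:[a,b]\to[0,1]$, $\chi$ is an averaging kernel, and $\vee$, $\wedge$ stand for maximum and minimum. The choice $\chi=\mathbf 1_{[0,1)}$ gives the Kantorovich operators of \cite{ADE}. The main theorem of \cite{SA} (Theorem 3.4 there) states that $\Dn(f)\to f$ in $L^p$ for $1\le p<\infty$, when $\sigma(x)=O(|x|^{-1-\alpha})$ as $x\to-\infty$. Its quantitative form \cite[Theorem 4.3]{SA} reads
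\begin{equation}\label{old}
\|\Dn(f)-f\|_p\le C\inf_{h}\Big\{\|f-h\|_p^{\frac{\alpha}{1+\alpha}}+n^{-\frac{1+\alpha}{2+\alpha}}\big(1+\|h'\|_\infty\big)\Big\},
\end{equation}
where $h$ runs over $C^1([a,b],[0,1])$.

Convergence theorems are also available for multivariate max-min operators \cite{YSD} and for exponential ones in Orlicz spaces \cite{PS}. In the max-product setting, direct $L^p$ estimates are given in \cite{BV1}, and saturation and local inverse results in the uniform norm in \cite{CV2,BV2}. Such inverse results use the errors along a whole sequence of indices. A lower bound for the error at one index is what Ditzian and Ivanov \cite{DI} call a strong converse inequality of type A. Strong converse inequalities are known for various linear Kantorovich-type operators (see \cite{Ko} and its references), but we have not found one of type A for max-min NN operators in the literature.

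The aim of this study is to decide when
\begin{equation}\label{two}
C^{-1}\,\omega\Big(f,\frac1n\Big)_p\le\|\Dn(f)-f\|_p\le C\,\omega\Big(f,\frac1n\Big)_p
\end{equation}
holds with $C$ independent of $f$ and $n$. This estimate gives the exact order of the error for each individual function. Since $\Dn$ is not homogeneous, the answer depends on the interval $J=[\lambda_0,\lambda_1]$ in which $f$ takes its values. We attach to $\sigma$ and $\chi$ a nonincreasing function $\beta$, the drift, which compares the spreading caused by the maximum with the shift caused by the averaging. Under the assumptions of \cite{SA} on $\chi$ and the positivity condition $(\chi2)$ below, Theorem \ref{main} shows that \eqref{two} holds for all measurable $f:[a,b]\to J$ if and only if
\begin{equation}\label{crit}
0<\inf_{\lambda_0<\lambda<\lambda_1}|\beta(\lambda)|\le\sup_{\lambda_0<\lambda<\lambda_1}|\beta(\lambda)|<\infty .
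\end{equation}
Along the way, with no assumptions beyond those of \cite{SA}, we replace both exponents in \eqref{old} by $\frac{2+\alpha}{3+\alpha}$.

Most of the work goes into the lower bound. We first prove a discrete gradient estimate in the maximum norm by doubling the variables. This idea comes from Ishii and Lions \cite{IL}; see \cite{LP} for its use in dynamic programming equations. We then pass to all $p$ by adapting the commutator argument of Sj\"ostrand \cite{Sj} and of Shin and Sun \cite{SS} to a nonlinear map. Both steps are proved in full. In the applications part, we evaluate the criterion for the logistic, hyperbolic tangent, ramp and step activations.

\section{Preliminaries on the Kernels and the Drift}

Let $\chi:\R\to[0,\infty)$ be measurable. As in \cite{SA}, we always assume
\begin{enumerate}
\item[$(\chi1)$] $\mathcal A:=\int_0^1\chi>0$, \ $M_0:=\sup_t\sum_{k\in\Z}\chi(t-k)<\infty$ \ and \ $\tilde M_1:=\int_\R|u|\chi(u)\,du<\infty$.
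\end{enumerate}
Multiplying $\chi$ by a constant does not change \eqref{op}, so we normalize $\int_\R\chi=1$. For the lower bounds we also need
\begin{enumerate}
\item[$(\chi2)$] $\int_{1/2}^1\chi>0$, and either $\int_{-1}^{-1/2}\chi>0$ or $\chi=0$ a.e.\ outside $[-1,1]$.
\end{enumerate}
This holds for the Kantorovich kernel and for every kernel that is positive on $(-1,1)$.

Let $\sigma:\R\to\R$ be nondecreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$, and write $\phi=\phi_\sigma$. We always assume
\begin{enumerate}
\item[$(\Sigma1)$] $\sigma-1/2$ is odd,
\item[$(\Sigma2)$] $\phi$ is nonincreasing on $[0,\infty)$.
\end{enumerate}
Every activation admitted in \cite{SA} has these properties. The kernel $\phi$ is even, nonnegative and tends to $0$ at infinity. Also $\phi(1)>0$, since otherwise $\sigma(2k)=1/2$ for all $k\ge0$. The following condition is used only where it is mentioned:
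\begin{enumerate}
\item[$(\Sigma3)$] $\sigma(x)=O(|x|^{-1-\alpha})$ as $x\to-\infty$, for some $\alpha>0$.
\end{enumerate}

All functions below are measurable, and $1\le p\le\infty$. We write $x_+=x\vee0$ and
\[
\omega(f,\delta)_p:=\sup_{0<h\le\delta}\|f(\cdot+h)-f\|_{L^p[a,b-h]} .
\]
Recall that $\omega(f,k\delta)_p\le k\,\omega(f,\delta)_p$ for $k\in\mathbb N$. Constants denoted by $C$ never depend on $n$, on $p$, or on the function or sequence being estimated.

For $u\in\R$ and $0<\lambda\le1$, the set of nodes that are active at level $\lambda$ is
\[
S_\lambda(u):=\Big\{j\in\Z:\ \phi(u-j)\ge\lambda\max_{d\in\Z}\phi(u-d)\Big\}.
\]
For $0\le\lambda<1$ we define $S^\circ_\lambda(u)$ in the same way with strict inequality, and we put
\[
R(\lambda):=\sup\{s\ge0:\ \phi(s)>\lambda\phi(1)\}\in[1,\infty].
\]
Both sets are intervals of integers that contain every integer nearest to $u$, and both commute with integer translations. The elements of $S_\lambda^\circ(u)$, and hence those of $S_\mu(u)$ for $\mu>\lambda$, lie within distance $R(\lambda)$ of $u$. Note that $R(\lambda)=\infty$ only when $\lambda=0$ and $\phi>0$ everywhere. For $0<\lambda\le1$ let
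\[
\beta_+(\lambda):=\int_\R\chi(u)\max S_\lambda(u)\,du,\qquad
\beta_-(\lambda):=\int_\R\chi(u)\min S_\lambda(u)\,du .
\]
The \emph{drift} is
\[
\beta(\lambda):=\min\{\beta_+(\lambda),\,-\beta_-(\lambda)\}.
\]

\begin{lemma}\label{drift}
\begin{enumerate}
\item $\beta$ is nonincreasing and left-continuous, and $|\beta|=|\beta_+|\wedge|\beta_-|$.
\item If $R(\lambda)<\infty$, the right limits $\beta_\pm(\lambda+)$ are finite and are obtained by replacing $S_\lambda$ with $S_\lambda^\circ$. If $R(0)=\infty$, then $\beta(0+)=+\infty$.
\item Under $(\Sigma3)$, $R(\lambda)\le C\lambda^{-1/(2+\alpha)}$ for $0<\lambda<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets $S_\mu(u)$ decrease to $S_\lambda(u)$ as $\mu\uparrow\lambda$, and increase to $S_\lambda^\circ(u)$ as $\mu\downarrow\lambda$. If $R(0)=\infty$, then $S_0^\circ(u)=\Z$. So (1) and (2) follow from $\tilde M_1<\infty$, monotone convergence and $\beta_-\le\beta_+$. For $x>0$,
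\[
x\,\phi(2x)\le\int_x^\infty\phi=\frac12\int_{x-1}^{x+1}(1-\sigma)\le\sigma(1-x).
\]
Thus $(\Sigma3)$ gives $\phi(x)=O(x^{-2-\alpha})$, which proves (3).
\end{proof}

\section{Durrmeyer-type Max-Min Operators and Direct Estimates}

Let $n\ge2$ and $N:=n(b-a)$. The substitution $t=n(x-a)$ multiplies both the error and the modulus by $n^{1/p}$, and turns the step $1/n$ into $1$. In the proofs we therefore work on $[0,N]$, with the nodes $\Lambda:=\{0,\dots,N-1\}$. For $j,k\in\Lambda$ and $t\in[0,N]$ put
\[
Z_k:=\int_0^N\chi(t-k)\,dt,\qquad d\rho_k(t):=\frac{\chi(t-k)}{Z_k}\,dt,\qquad w_j(t):=\frac{\phi(t-j)}{\max_{d\in\Lambda}\phi(t-d)} .
\]
Then $\mathcal A\le Z_k\le1$, and $\rho_k$ is a probability measure on $[0,N]$. The operator \eqref{op} becomes $D=QP$, where
\[
(Pf)_k:=\int f\,d\rho_k,\qquad Qc(t):=\bigvee_{j\in\Lambda}c_j\wedge w_j(t).
\]

Let $\nu(t):=\lfloor t+\frac12\rfloor\wedge(N-1)$ be a node nearest to $t$, so that $|t-\nu(t)|\le1$ and $w_{\nu(t)}(t)=1$. The cells $I_j:=\{t:\nu(t)=j\}$ have lengths between $1/2$ and $3/2$. For $c\in\R^\Lambda$ we write $c_\nu$ for the step function $t\mapsto c_{\nu(t)}$. We put $\nabla c_m:=c_{m+1}-c_m$ for $0\le m\le N-2$, and $\nabla c_m:=0$ for all other $m$. For sequences, $\|\cdot\|_p$ is the $\ell^p$ norm.

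Let $W_\lambda(t):=\{j\in\Lambda:w_j(t)\ge\lambda\}$ and $W^\circ_\lambda(t):=\{j\in\Lambda:w_j(t)>\lambda\}$. Comparing the two normalizations gives
\begin{equation}\label{WS}
W_\lambda(t)\supset S_\lambda(t)\cap\Lambda,\quad W_\lambda^\circ(t)\supset S_\lambda^\circ(t)\cap\Lambda,\quad\text{with equalities if }t\le N-\tfrac12 .
\end{equation}
The denominator of $w_j$ is at least $\phi(1)$, so the elements of $W_\lambda^\circ(t)$ lie within distance $R(\lambda)$ of $t$. We use three operators on $\R^\Lambda$:
\begin{gather*}
(Lc)_k:=\int c_\nu\,d\rho_k,\\
(T_\lambda c)_k:=\int\max_{j\in W_\lambda(t)}c_j\,d\rho_k(t),\qquad
(T^\circ_\lambda c)_k:=\int\max_{j\in W^\circ_\lambda(t)}c_j\,d\rho_k(t).
\end{gather*}
Unlike $D$, they are positively homogeneous and commute with the addition of constants.

\begin{lemma}\label{conv}
Let $T$ be one of these operators, and suppose that the nodes it uses at $t$ lie within distance $R<\infty$ of $t$. Then the sequence $\gamma_l:=\mathcal A^{-1}\int_{|u|+R\ge|l|}\chi(u)\,du$, $l\in\Z$, is summable, and
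\[
|(Tc-c)_k-(Tc'-c')_k|\le\sum_{l\in\Z}\gamma_l\,|\nabla c_{k+l}-\nabla c'_{k+l}| .
\]
In particular, $\|Lc-c\|_p\le C\|\nabla c\|_p$.
\end{lemma}

\begin{proof}
We have $\sum_l\gamma_l\le\mathcal A^{-1}(2\tilde M_1+2R+1)$. If the node $j$ is used at $t=k+u$, then $c_j-c_k$ is, up to sign, a sum of distinct terms $\nabla c_{k+l}$ with $|l|\le|u|+R$. Now apply $|\max x_j-\max y_j|\le\max|x_j-y_j|$ and integrate. For the last claim take $R=1$, $c'=0$ and use Young's inequality.
\end{proof}

\begin{lemma}\label{basic}
With $C$ depending only on $\chi$, the following hold for bounded $f$ on $[0,N]$ and for $c\in[0,1]^\Lambda$:
\begin{enumerate}
\item[(a)] $\|Pf\|_p\le C\|f\|_p$,
\item[(b)] $\|\nabla Pf\|_p+\|f-(Pf)_\nu\|_p\le C\,\omega(f,1)_p$,
\item[(c)] $Qc\ge c_\nu$, and $\|Qc-c_\nu\|_p\le\|(\lambda-c_\nu)_+\|_p+CR(\lambda)\|\nabla c\|_p$ whenever $R(\lambda)<\infty$.
\end{enumerate}
\end{lemma}

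\begin{proof}
We treat $p<\infty$; the same arguments with suprema give $p=\infty$.

(a) By Jensen's inequality, $\sum_k|(Pf)_k|^p\le\sum_k\int|f|^p\,d\rho_k\le\mathcal A^{-1}M_0\|f\|_p^p$.

(b) Let $y_j$ be the mean of $f$ over $I_j$. By Jensen's inequality, each of $\|f-y_\nu\|_p^p$ and $\|\nabla y\|_p^p$ is at most
\[
4\iint_{|s-t|\le3}|f(s)-f(t)|^p\,ds\,dt\le24\,\big(3\,\omega(f,1)_p\big)^p .
\]
Since $Pf-y=P(f-y_\nu)+(Ly-y)$, part (a) and Lemma \ref{conv} give $\|Pf-y\|_p\le C\omega(f,1)_p$. The claim follows from the triangle inequality.

(c) The node $\nu(t)$ gives $Qc\ge c_\nu$. A node outside $W_\lambda^\circ(t)$ contributes at most $\lambda$ to $Qc(t)$. Hence
\[
Qc(t)-c_{\nu(t)}\le(\lambda-c_{\nu(t)})_++\sum_{|l|\le R(\lambda)+1}|\nabla c_{\nu(t)+l}|,
\]
and it remains to take norms.
\end{proof}

\begin{theorem}\label{direct}
Let $f:[a,b]\to[0,1]$ and $n\ge2$.

(i) If $0\le\lambda<1$ and $R(\lambda)<\infty$, then, with $C$ depending only on $\chi$,
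\[
\|\Dn(f)-f\|_p\le(b-a)^{1/p}(\lambda-\inf f)_++CR(\lambda)\,\omega(f,1/n)_p .
\]
In particular, $\Dn(f)\to f$ in $L^p$ for $1\le p<\infty$.

(ii) Under $(\Sigma3)$, $\|\Dn(f)-f\|_p\le C\,\omega(f,1/n)_p^{\theta}$, where $\theta:=\frac{2+\alpha}{3+\alpha}$.
\end{theorem}

\begin{proof}
With $c=Pf\ge\inf f$, write $Df-f=(Qc-c_\nu)+(c_\nu-f)$ and use Lemma \ref{basic}. Convergence follows by letting first $n\to\infty$ and then $\lambda\to0$. For (ii), put $\omega=\omega(f,1/n)_p$. If $0<\omega<1$, take $\lambda=\omega^\theta$ and use Lemma \ref{drift}(3). If $\omega=0$, let $\lambda\to0$. If $\omega\ge1$, use $|\Dn(f)-f|\le1$.
\end{proof}

\begin{remark}\label{linear}
For $h\in C^1$ we have $\omega(f,1/n)_p\le2\|f-h\|_p+(b-a)^{1/p}\|h'\|_\infty/n$. So (ii) gives \eqref{old} with both $\frac{\alpha}{1+\alpha}$ and $\frac{1+\alpha}{2+\alpha}$ replaced by the larger number $\theta$.

Next, suppose that $\phi>0$ everywhere, and let $f(x)=\varepsilon(x-a)/(b-a)$ with $0<\varepsilon\le\phi(N)/\phi(0)$. Then all $w_j\ge\varepsilon$, so $\Dn(f)$ is constant. Therefore
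\begin{equation}\label{lin}
\|\Dn(f)-f\|_p\ge(b-a)^{1/p}\,\frac{\varepsilon}{4},\qquad\omega(f,1/n)_p\le(b-a)^{1/p}\,\frac{\varepsilon}{N} .
\end{equation}
If $\sigma'$ is a multiple of $(1+x^2)^{-1-\alpha/2}$, then $(\Sigma3)$ holds and we may take $\varepsilon$ of order $N^{-2-\alpha}$. Thus the exponent $\theta$ in (ii) cannot be increased.
\end{remark}

\section{Two-Sided Quantitative Estimates}

To bound the error from below, we have to recover $\nabla Pf$ from $Df-f$. We first solve this problem for the homogeneous operators. Fix a level $\tau$ in one of the following two cases, and define the defect $\Delta c$ of $c\in\R^\Lambda$ accordingly:
\begin{enumerate}
\item[(A)] $0<\tau\le1$ and $\beta(\tau)>0$; here $\Delta c:=(T_\tau c-c)_+$.
\item[(B)] $0\le\tau<1$ and $\beta(\tau+)<0$; here $\Delta c:=(Lc-c)_++(c-T_\tau^\circ c)_+$.
\end{enumerate}
Let $R$ be an integer with $R\ge R(\tau/2)$ in case (A) and $R\ge R(\tau)$ in case (B). In case (B), $R(\tau)$ is finite by Lemma \ref{drift}(2).

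\begin{lemma}\label{sup}
Assume $(\chi2)$. In both cases there is $C_0$, independent of $N$, such that $\|\nabla c\|_\infty\le C_0\|\Delta c\|_\infty$ for all $c\in\R^\Lambda$.
\end{lemma}

\begin{proof}
Put $\delta:=\|\Delta c\|_\infty$. A \emph{move} from a node $k$ is a measurable map $X:[0,N]\to\Lambda$ with $|X(t)-t|\le R$, regarded as a random variable under $\rho_k$. Writing $t=k+u$, we have
\[
|X-k|\le|u|+R,\qquad\E|X-k|\le M:=\tilde M_1/\mathcal A+R .
\]
The move is \emph{lower} if $\E c_X\le c_k+\delta$, and \emph{upper} if $\E c_X\ge c_k-\delta$. In case (A), every move with $X(t)\in W_\tau(t)$ is lower. In both cases, $X=\nu$ is lower. In case (B), let $X^*(t)$ be the smallest maximizer of $c$ over $W_\tau^\circ(t)$; this move is upper.

Let $(i,j)$ be an ordered pair of nodes with $d:=|i-j|\ge1$. An \emph{admissible} move is an upper move from $i$ or a lower move from $j$. We denote the node that moves by $k$ and the other node by $k+sd$, where $s=\pm1$. We shall find admissible moves that bring the pair closer together. All constants are independent of $N$, $c$, $i$ and $j$.

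\emph{Step 1. There is $\eta\in(0,1]$ such that every pair has an admissible move with $\rho_k\{X=k+s\}\ge\eta$. In case (A), this move is made from $j$.}

If $i>j$, the move $\nu$ from $j$ reaches $j+1$ with probability at least $\int_{1/2}^1\chi$. If $i<j$, it reaches $j-1$ with probability at least $\int_{-1}^{-1/2}\chi$. By $(\chi2)$, it remains to treat $i<j$ when $\chi=0$ a.e.\ outside $(-\frac12,1)$.

In case (A), $\beta_-(\tau)<0$. So $\min S_\tau(u)\le-1$ on a set $U\subset(-\frac12,1)$ with $\int_U\chi>0$. There the interval $S_\tau(u)$ contains $0$ or $1$, hence also $-1$. By \eqref{WS}, $j-1\in W_\tau(j+u)$ for $u\in U$. Take $X=j-1$ on $j+U$ and $X=\nu$ elsewhere.

In case (B), the support of $\chi$ gives $\beta_+(\tau+)\ge0$, so $\beta_-(\tau+)>0$. Thus $\min S^\circ_\tau(u)\ge1$ on a set $U\subset(\frac12,1)$ with $\int_U\chi>0$. Since $\phi(u-2)\le\phi(u)$, we get $S_\tau^\circ(u)=\{1\}$ on $U$. By \eqref{WS}, the move $X^*$ from $i$ equals $i+1$ on $i+U$.

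\emph{Step 2. Distant pairs.} To handle the ends of the interval, we shorten the edges near them. Put $\ell:=R$ in case (A), $\ell:=0$ in case (B), and $q:=\eta/4$. Give the edge $\{m,m+1\}$ the length
\[
q^{(\ell-m)_++(\ell-(N-2-m))_+}\qquad(0\le m\le N-2).
\]
All edges have length $1$, except the $\ell$ edges closest to each end. Let $\pi_m$ be the total length of the edges between $0$ and $m$. The \emph{gain} of a move is
\[
Y:=|\pi_k-\pi_{k+sd}|-|\pi_X-\pi_{k+sd}|,\qquad|Y|\le|X-k| .
\]
We claim that there are $d_0\in\mathbb N$ and $\kappa\in(0,1]$ such that every pair with $d\ge d_0$ has an admissible move with $\E Y\ge\kappa$.

In case (A) we move $k=j$. In case (B) we take $s=1$ if $\beta_-(\tau+)>0$ and $s=-1$ if $\beta_+(\tau+)<0$; this determines which node moves. Let $h$ be the number of edges behind $k$, that is, $h=k$ if $s=1$ and $h=N-1-k$ if $s=-1$. Assume $d_1:=d-2R-1\ge1$, and put
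\[
\varepsilon(d):=\int_{|u|>d_1}(|u|+R)\chi(u)\,du ,
\]
which tends to $0$ as $d\to\infty$. If $su\le d_1$, then $s(X-k)\le d-R-1$. So $X$ reaches neither the other node nor the short edges at the far end, and $Y=s(\pi_X-\pi_k)$.

Suppose first that $h<\ell$, which can happen only in case (A). Use the move of Step 1. The edge just ahead of $k$ has length $q^{\ell-h}$, while the edges behind $k$ have total length at most $2q^{\ell-h+1}$. Hence
\begin{equation}\label{gain1}
\E Y\ge(\eta-2q)q^{\ell-h}-\varepsilon(d)/\mathcal A\ge\eta q^\ell/2-\varepsilon(d)/\mathcal A .
\end{equation}

Now let $h\ge\ell$. In case (A), let $X(t)$ be the element of $W_\tau(t)$ that is farthest in the direction $s$, and put $\xi(u):=\max\{sl:l\in S_\tau(u)\}$. Then $\int\xi\chi\ge\beta(\tau)>0$. In case (B), take $X=\nu$ if $k=j$ and $X=X^*$ if $k=i$, so that $X(t)\in W_\tau^\circ(t)$, and put $\xi(u):=\min\{sl:l\in S^\circ_\tau(u)\}$. Then $\int\xi\chi=|\beta(\tau+)|>0$. In both cases $|\xi(u)|\le|u|+R$, and
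\begin{equation}\label{xi}
Y\ge s(X-k)\ge\xi(u)\qquad\text{if }t=k+u\in[0,N]\text{ and }su\le d_1 .
\end{equation}
The first inequality holds because edges crossed forwards have length $1$, and edges crossed backwards have length at most $1$. For $t\le N-\frac12$, the second follows from \eqref{WS}. Here, in case (A), the farthest element of $S_\tau(t)$ lies between $\nu(t)$ and $k+sd$, and so belongs to $\Lambda$. For $t>N-\frac12$ we must have $s=-1$, and $N$ is the integer nearest to $t$. In case (A), $\min S_\tau(t)$ then equals $N$ or belongs to $W_\tau(t)$, so $X\le\min S_\tau(t)$. In case (B), $X<N\le\max S_\tau^\circ(t)$. This proves \eqref{xi}.

If $su\le d_1$ but $k+u\notin[0,N]$, then $su<-h\le-\ell$, and therefore $\xi(u)\le0$. Indeed, in case (A) we have $\xi(u)\le su+R$, and in case (B) an integer $l$ nearest to $u$ satisfies $sl\le0$. Together with \eqref{xi}, this gives
\begin{equation}\label{gain2}
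Z_k\,\E Y\ge\int_{su\le d_1}\xi\chi-\varepsilon(d)\ge\int_\R\xi\chi-2\varepsilon(d).
\end{equation}
Since $Z_k\le1$, the claim follows from \eqref{gain1} and \eqref{gain2}.

\emph{Step 3. Doubling the variables.} Put
\[
z:=\frac{\eta\kappa}{4(M+1)}\le\frac\eta2,\qquad B:=\frac{\kappa}{2z^{d_0}},\qquad\Phi(i,j):=|\pi_i-\pi_j|+B\big(1-z^{|i-j|}\big).
\]
If a move turns $(i,j)$ into the random pair $(i',j')$, then
\[
\Phi(i,j)-\E\Phi(i',j')=\E Y+B\big(\E z^{|i'-j'|}-z^d\big).
\]
For $d\ge d_0$, the move of Step 2 makes this at least $\kappa-Bz^d\ge\kappa/2$. For $1\le d<d_0$, the move of Step 1 makes it at least
\[
-M+Bz^{d-1}(\eta-z)\ge-M+\frac{\kappa\eta}{4z}=1 .
\]
So every pair of distinct nodes has an admissible move that lowers the expectation of $\Phi$ by at least $\kappa/2$.

Let $K:=\max_{i\ne j}(c_i-c_j)/\Phi(i,j)\ge0$, and apply such a move to a pair $(i,j)$ at which the maximum is attained. The inequality $c_{i'}-c_{j'}\le K\Phi(i',j')$ holds also when $i'=j'$. Hence, by admissibility,
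\[
K\Phi(i,j)=c_i-c_j\le\E(c_{i'}-c_{j'})+\delta\le K\Phi(i,j)-K\kappa/2+\delta .
\]
Thus $K\le2\delta/\kappa$, and $\|\nabla c\|_\infty\le(1+B)K\le2(1+B)\delta/\kappa$.
\end{proof}

\begin{lemma}\label{allp}
Assume $(\chi2)$. In both cases (A) and (B), $\|\nabla c\|_p\le C\|\Delta c\|_p$ for all $c\in\R^\Lambda$ and $1\le p\le\infty$.
\end{lemma}

\begin{proof}
The defect depends only on $v=\nabla c$, so we write $\Delta c=F(v)$. We extend all sequences by zero to $\Z$. The map $F$ is defined for every $v$ supported in $\{0,\dots,N-2\}$ and is positively homogeneous. By Lemma \ref{conv},
\[
|F(v)_k-F(v')_k|\le2\sum_l\gamma_l\,|v_{k+l}-v'_{k+l}| .
\]
For $H\in\mathbb N$ and $r\in\Z$, let $\psi_r(m):=(1-|m-rH|/H)_+$. These functions form a partition of unity, with supports $G_r:=\{m\in\Z:|m-rH|<H\}$. Put
\[
x_r:=\|\psi_rv\|_\infty,\qquad y_r:=\|\psi_rF(v)\|_\infty,\qquad V_{r,l}:=\max_{m\in G_r+l}|v_m| .
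\]
For fixed $k$, comparing $\psi_rv$ with the scalar multiple $\psi_r(k)v$ gives
\[
F(\psi_rv)_k\le\psi_r(k)F(v)_k+2\sum_l\gamma_l\,|\psi_r(k+l)-\psi_r(k)|\,|v_{k+l}| .
\]
The factor $|\psi_r(k+l)-\psi_r(k)|$ is at most $1\wedge(|l|/H)$, and it vanishes unless $k+l\in G_r\cup(G_r+l)$. So Lemma \ref{sup}, applied to a sequence with gradient $\psi_rv$, yields
\[
x_r\le C_0y_r+2C_0\sum_l\gamma_l\Big(1\wedge\frac{|l|}H\Big)(V_{r,0}+V_{r,l}).
\]
Now $V_{r,l}\le\sum_{r'}x_{r+r'}$, where $r'$ runs over the at most four integers with $|r'-l/H|<2$. Hence $\|V_{\cdot,l}\|_p\le4\|x\|_p$, and
\[
\|x\|_p\le C_0\|y\|_p+16C_0\|x\|_p\sum_l\gamma_l\Big(1\wedge\frac{|l|}H\Big).
\]
The last sum tends to $0$ as $H\to\infty$. Fix $H$, independent of $N$ and $p$, for which it is at most $1/(32C_0)$. Then $\|x\|_p\le2C_0\|y\|_p$. Finally, $\|y\|_p\le2\|F(v)\|_p$ and $\|v\|_p\le2H\|V_{\cdot,0}\|_p\le8H\|x\|_p$.
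\end{proof}

We now return to $D$. From here on, $J=[\lambda_0,\lambda_1]$ with $0\le\lambda_0<\lambda_1\le1$, and
\[
\beta_J:=\inf_{\lambda_0<\lambda<\lambda_1}|\beta(\lambda)| .
\]
The condition $\beta_J>0$ allows the drift to jump across zero.

\begin{lemma}\label{grad}
Assume $(\chi2)$ and $\beta_J>0$. Then $\|\nabla Pf\|_p\le C\|Df-f\|_p$ for all $f:[0,N]\to J$.
\end{lemma}

\begin{proof}
Put $c:=Pf\in J^\Lambda$ and $e:=P(|Df-f|)$. By Lemma \ref{basic}(a),
\begin{equation}\label{e}
|PQc-c|\le e,\qquad\|e\|_p\le C\|Df-f\|_p .
\end{equation}
Since $\beta$ is nonincreasing, there is $\tau\in J$ with $\beta\ge\beta_J$ on $(\lambda_0,\tau)$ and $\beta\le-\beta_J$ on $(\tau,\lambda_1)$. Put $c^-:=c\wedge\tau$ and $c^+:=c\vee\tau$. As $c=c^-+c^+-\tau$, it suffices to prove $\|\nabla c^\pm\|_p\le C\|e\|_p$.

If $\tau=\lambda_0$, then $c^-$ is constant. Otherwise $\tau$ is in case (A), by left-continuity. Since $Qc(t)\ge\max_{j\in W_\tau(t)}c_j^-$, we have $T_\tau c^-\le c+e$. Also $T_\tau c^-\le\tau$, so $T_\tau c^-\le c^-+e$. Lemma \ref{allp} gives $\|\nabla c^-\|_p\le C\|e\|_p$.

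If $\tau=\lambda_1$, then $c^+$ is constant. Otherwise $\tau$ is in case (B). Nodes outside $W_\tau^\circ(t)$ contribute at most $\tau$ to $Qc(t)$, so $Qc(t)\le\max_{j\in W_\tau^\circ(t)}c_j^+$. Hence
\[
T_\tau^\circ c^+\ge(c-e)\vee\tau\ge c^+-e .
\]
Moreover $Lc\le PQc\le c+e$, and therefore $Lc^+-c^+\le e+|Lc^--c^-|$. Lemmas \ref{allp} and \ref{conv} now give $\|\nabla c^+\|_p\le C(\|e\|_p+\|\nabla c^-\|_p)\le C\|e\|_p$.
\end{proof}

The next lemma shows that a vanishing drift produces functions that are almost reproduced by the operator.

\begin{lemma}\label{res}
Assume $\beta_J=0$ and let $\varepsilon>0$. For all sufficiently large $N$ there is $f:[0,N]\to J$ such that $\|Df-f\|_p<\varepsilon\,\omega(f,1)_p$ for every $p\in[1,\infty]$.
\end{lemma}

\begin{proof}
Let $0<\zeta<1/20$. By Lemma \ref{drift}(1), there are $\mu\in(\lambda_0,\lambda_1)$ and a sign $s$ with $|\beta_s(\mu)|<\zeta$. Put $v_m:=\min\{m+1,N-1-m\}/N$ for $m\in\Lambda$. Choose $y\in\R^\Lambda$ with $y\le0$ and $\nabla y_m=sv_m$. Since $\sum_m v_m=\lfloor N^2/4\rfloor/N\ge N/5$, H\"older's inequality gives $\|\nabla y\|_p\ge N^{1/p}/5$.

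For fixed $k$, compare $y$ with the linear sequence $j\mapsto sv_kj$. By Lemma \ref{conv},
\[
|(T_\mu y-y)_k-v_kg_k|\le\sum_l\gamma_l\Big(1\wedge\frac{|l|}N\Big),\qquad g_k:=\int\max_{j\in W_\mu(t)}s(j-k)\,d\rho_k(t).
\]
The sum tends to $0$ as $N\to\infty$, and the numbers $g_k$ are uniformly bounded. By \eqref{WS} and $\tilde M_1<\infty$, they tend to $s\beta_s(\mu)$ uniformly for $\sqrt N\le k\le N-\sqrt N$. For the other $k$ we have $v_k\le2/\sqrt N$. As $0\le v_k\le1/2$, it follows that $\|T_\mu y-y\|_\infty<\zeta$ for all large $N$. Fix such an $N$.

For small $r>0$, let $c:=\mu+ry$ and $f:=Qc$. Both take values in $[\mu-r\|y\|_\infty,\mu]\subset J$. Fix $t$. The nodes of $W_\mu(t)$ contribute $c_j$ to $Qc(t)$, and the other nodes contribute less than $\min c$ once $r$ is small. So $f(t)=\mu+r\max_{j\in W_\mu(t)}y_j$ for small $r$. By bounded convergence,
\[
r^{-1}(Pf-c)\to T_\mu y-y\qquad(r\to0).
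\]
Choose $r$ with $\|Pf-c\|_\infty<r\zeta$. Since $|QPf-Qc|\le\|Pf-c\|_\infty$, we get $\|Df-f\|_p\le r\zeta N^{1/p}$. On the other hand, Lemma \ref{basic}(b) gives
\[
C\,\omega(f,1)_p\ge\|\nabla Pf\|_p\ge rN^{1/p}\big(\tfrac15-2\zeta\big)\ge\tfrac1{10}\,rN^{1/p}.
\]
Here $C$ depends only on $\chi$, so it suffices to start with $\zeta<\varepsilon/(10C)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume $(\Sigma1)$, $(\Sigma2)$, $(\chi1)$ and $(\chi2)$, and let $J=[\lambda_0,\lambda_1]$ with $0\le\lambda_0<\lambda_1\le1$. The following statements are equivalent.

(i) The drift is bounded and bounded away from zero on $(\lambda_0,\lambda_1)$, that is, \eqref{crit} holds.

(ii) There is a constant $C$, depending only on $\sigma$, $\chi$ and $J$, such that
\[
C^{-1}\omega(f,1/n)_p\le\|\Dn(f)-f\|_p\le C\,\omega(f,1/n)_p
\]
for all $f:[a,b]\to J$, all $n\ge2$ and all $p\in[1,\infty]$.

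(iii) For some $p\in[1,\infty]$ and some $C$, there are infinitely many $n$ for which these two inequalities hold for all $f:[a,b]\to J$.
\end{theorem}

\begin{proof}
By Lemma \ref{drift}, statement (i) means that $\beta_J>0$ and $R(\lambda_0)<\infty$.

Assume (i). The upper bound is Theorem \ref{direct}(i) with $\lambda=\lambda_0$. For the lower bound, put $c=Pf$. For $0<h\le1$ we have $\nu(t+h)-\nu(t)\in\{0,1\}$, so $\omega(c_\nu,1)_p\le\frac32\|\nabla c\|_p$. Consequently,
\begin{equation}\label{split}
\omega(f,1)_p\le2\|f-Df\|_p+2\|Qc-c_\nu\|_p+\tfrac32\|\nabla c\|_p .
\end{equation}
By Lemma \ref{basic}(c), $\|Qc-c_\nu\|_p\le CR(\lambda_0)\|\nabla c\|_p$. Lemma \ref{grad} now gives (ii).

Clearly (ii) implies (iii). Finally, suppose that (i) fails. If $\beta_J=0$, then by Lemma \ref{res} the lower bound fails for all large $n$, whatever $p$ and $C$ are. If $R(\lambda_0)=\infty$, then $\lambda_0=0$ and $\phi>0$ everywhere. In that case \eqref{lin}, with $\varepsilon\le\lambda_1$, shows that the upper bound fails for all large $n$.
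\end{proof}

For log-concave kernels, the lower bound remains true even when the drift is unbounded.

\begin{theorem}\label{logc}
In the setting of Theorem \ref{main}, suppose that $\phi$ is positive and log-concave, and let $1\le p\le\infty$. There is $C$ such that
\[
\omega(f,1/n)_p\le C\|\Dn(f)-f\|_p\qquad\text{for all }f:[a,b]\to J\text{ and }n\ge2
\]
if and only if $\beta_J>0$.
\end{theorem}

\begin{proof}
Necessity is Lemma \ref{res}. Let $\beta_J>0$, and let $c$ and $e$ be as in \eqref{e}. By \eqref{split} and Lemma \ref{grad}, it is enough to show that
\[
\|Qc-c_\nu\|_p\le C(\|\nabla c\|_p+\|e\|_p).
\]
For $t\le j$ we have $w_j(t)=\min_{0\le d\le j}\phi(t-j)/\phi(t-d)$, and each quotient is nondecreasing by log-concavity. So $w_j$ is nondecreasing on $[0,j]$. In the same way it is nonincreasing on $[j,N]$, and it equals $1$ on $I_j$. For $t\in I_k$, this gives $w_j(t)\le\inf_{I_{k+1}}w_j$ if $j>k$, and $w_j(t)\le\inf_{I_{k-1}}w_j$ if $j<k$.

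Put $z_k:=\inf_{I_k}Qc-c_k\ge0$ for $1\le k\le N-1$, and $z_k:=0$ otherwise. Then
\[
0\le Qc(t)-c_k\le|\nabla c_{k-1}|+|\nabla c_k|+z_{k-1}+z_{k+1}\qquad(t\in I_k).
\]
For $k=1$ we used that the only node on the left contributes at most $c_0$. Finally, for $1\le k\le N-1$,
\[
z_k\int_{1/2}^1\chi\le\int(Qc-c_\nu)\,d\rho_{k-1}\le e_{k-1}+|(Lc-c)_{k-1}| .
\]
Lemma \ref{conv} completes the proof.
\end{proof}

\begin{remark}
Condition $(\chi2)$ cannot simply be omitted from Theorem \ref{main}. Let $\phi$ be strictly decreasing on $[0,\infty)$, let $\chi=2\cdot\mathbf 1_{[0,1/4]\cup[2,9/4]}$, and let $J=[\lambda_0,1]$ with $\lambda_0=\phi(3/4)/\phi(1/4)$. On the support of $\chi$, only the nearest node is active above the level $\lambda_0$. So $\beta=-1$ on $(\lambda_0,1)$, and $PQc=c$ for every $2$-periodic $c\in J^\Lambda$. If $c$ is not constant, $Qc$ is a nonconstant fixed point of $D$.
\end{remark}

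\begin{remark}
The condition $\tilde M_1<\infty$ is necessary for the upper bound in \eqref{two} when $p=1$. Suppose, for instance, that $\int_0^\infty u\chi(u)\,du=\infty$. Let $f=\lambda_0$ on $[0,N/2)$ and $f=\lambda_1$ on $[N/2,N]$, so that $\omega(f,1)_1=\lambda_1-\lambda_0$. On each cell $I_k$ with $k\le N/2-1$ we have
\[
Df-f\ge(\lambda_1-\lambda_0)\int_{N/2-k}^{N/2}\chi .
\]
Summing over $k$ gives $\|Df-f\|_1\to\infty$ as $N\to\infty$. Thus \eqref{two} fails in $L^1$ for the kernel $1/(1+u^2)$, which is used in the numerical part of \cite{SA}.
\end{remark}

\section{Applications}

We evaluate the criterion for the four activations listed in \cite{SA}. The logistic function $\sigma_l(x)=1/(1+e^{-x})$ and the hyperbolic tangent function $\sigma_h(x)=\frac12(1+\tanh x)$ give
\[
\phi(x)=\frac{\sinh\vartheta}{2(\cosh\vartheta x+\cosh\vartheta)},
\]
with $\vartheta=1$ and $\vartheta=2$, respectively. These kernels are positive, strictly log-concave and strictly decreasing on $[0,\infty)$. They satisfy $R(\lambda)\le C\log(2/\lambda)$.

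\begin{corollary}\label{even}
Let $\sigma\in\{\sigma_l,\sigma_h\}$. Let $\chi$ satisfy $(\chi1)$, be even, and be positive on $(-1,1)$. Then \eqref{two} holds for all $f:[a,b]\to J$ and $n\ge2$ if and only if $J\subset(0,1)$. Moreover, for fixed $\lambda_1<1$, all $f:[a,b]\to[0,\lambda_1]$ with $\omega:=\omega(f,1/n)_p>0$ satisfy
\[
C^{-1}\omega\le\|\Dn(f)-f\|_p\le C\,\omega\log(2+1/\omega).
\]
\end{corollary}

\begin{proof}
By symmetry $\beta_-=-\beta_+$, so
\[
\beta(\lambda)=\frac12\int_\R\chi(u)\big(\#S_\lambda(u)-1\big)\,du .
\]
For $\lambda<1$, both $0$ and $1$ belong to $S_\lambda(u)$ when $u$ is near $1/2$. Hence $\beta(\lambda)>0$. Also $\beta(1-)=\beta(1)=0$ and $\beta(0+)=\infty$. Now apply Theorems \ref{main} and \ref{logc}, and Theorem \ref{direct}(i) with $\lambda=\omega\wedge\frac12$.
\end{proof}

This suggests how to treat an arbitrary bounded signal $f$ with these kernels. Map its range affinely into $[\frac14,\frac34]$, apply $\Dn$, and map back. The resulting error is equivalent to $\omega(f,1/n)_p$, with constants that depend only on $\sigma$ and $\chi$.

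For the Kantorovich kernel, the averaging shifts the data by half a cell, and this shift can cancel the spreading. Recall that the ramp function $\sigma_R$ and the step function $\sigma_{three}$ equal $0$ for $x<-\frac12$ and $1$ for $x>\frac12$. On $[-\frac12,\frac12]$ they equal $x+\frac12$ and $\frac12$, respectively.

\begin{corollary}
Let $\chi=\mathbf 1_{[0,1)}$. Then \eqref{two} holds for all $f:[a,b]\to J$ and $n\ge2$
\begin{enumerate}
\item[(a)] for $\sigma_l$ and $\sigma_h$, if and only if $J$ contains neither $0$ nor
\[
\lambda^*:=\frac{\phi(1)}{\phi(0)}=\frac{1+\cosh\vartheta}{2\cosh\vartheta},
\]
which is about $0.824$ for $\sigma_l$ and $0.633$ for $\sigma_h$;
\item[(b)] for $\sigma_R$, if and only if $\frac12\notin J$;
\item[(c)] for $\sigma_{three}$, for every $J$, including $J=[0,1]$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The function $g(u):=\phi(u)/\phi(u-1)$ is continuous and strictly decreasing, with $g(1)=\lambda^*$. Let $0<u<1$. The normalized weight of the node $0$ is $1\wedge g(u)>\lambda^*$, and it tends to $\lambda^*$ as $u\to1$. The normalized weight of the node $-1$ is at most $g(u+1)<\lambda^*$, and it tends to $\lambda^*$ as $u\to0$. Hence the nondecreasing function $\beta_-$ has the sign of $\lambda-\lambda^*$, and both of its one-sided limits at $\lambda^*$ vanish. Since $\beta_+\ge\frac12$ and $\beta(0+)=\infty$, Theorem \ref{main} gives the claim.

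(b), (c) For almost every $u$ we have $S_\lambda(u)=\{j:|u-j|\le r\}$. For $\sigma_R$, $r=\frac32-\lambda$. For $\sigma_{three}$, $r=\frac32$ if $\lambda\le\frac12$ and $r=\frac12$ otherwise. Then
\[
\beta_+=\int_0^1\lfloor u+r\rfloor\,du=r,\qquad\beta_-=\int_0^1\lceil u-r\rceil\,du=1-r .
\]
So $\beta(\lambda)=\frac12-\lambda$ in (b), and $|\beta|\equiv\frac12$ in (c).
\end{proof}

Finally, the error at one index controls the error at every other index.

\begin{corollary}
Assume $(\chi2)$ and \eqref{crit}. Let $f:[a,b]\to J$ and $E_n:=\|\Dn(f)-f\|_p$. Then
\[
C^{-1}\,\frac nk\,E_n\le E_k\le C\,E_n\qquad(k\ge n\ge2).
\]
For $0<s\le1$, we have $E_n=O(n^{-s})$ if and only if $\omega(f,\delta)_p=O(\delta^s)$ as $\delta\to0$. If $\liminf_n nE_n=0$, then $f$ is constant a.e.
\end{corollary}

\begin{proof}
Combine Theorem \ref{main} with
\[
\omega(f,1/k)_p\le\omega(f,1/n)_p\le\frac{2k}n\,\omega(f,1/k)_p .\qedhere
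\]
\end{proof}

\section{Concluding Remarks}

For kernels satisfying $(\chi1)$ and $(\chi2)$, a single monotone function decides whether the $L^p$ error of the Durrmeyer-type max-min NN operators is equivalent to the modulus of continuity on a given range of values. When it is, the convergence theorem of \cite{SA} becomes an exact description of the order of the error, for every function with values in that range and every $n\ge2$. On the remaining ranges the equivalence is false. Theorem \ref{direct} still bounds the error there, but we have not identified a quantity that is equivalent to it. That question, and the extension of the criterion to several variables, are left open.

\end{document}
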